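\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\bw}{\bar w}
\newcommand{\re}{\operatorname{Re}}

\title{A series for Markov-modulated coupled queues that converges at a load-independent geometric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Markov-modulated reflected random walks in the quarter plane studied by Dimitriou. They describe two queues with batch arrivals and routing, which share a server in proportions $w$ and $1-w$ during one phase of a random environment. Their stationary generating functions were previously expanded in powers of $w$. We show that this power series can have an arbitrarily small radius of convergence, and we replace it by an explicit series that converges geometrically for every $w\in(0,1)$. We assume that the system is stable, that both queues receive jobs, and that batch sizes have finite means. The geometric ratio is at most a constant below one that depends only on the routing distributions, and not on the weight, the load, the arrivals or the environment. Without routing, $49/50$ is such a constant. Already for two symmetric exponential queues, no rational approximation in $w$ converges geometrically uniformly in the weight and the load. We also prove geometric convergence of the boundary series, without the uniformity, when the server works in several phases at a speed common to both queues.
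\end{abstract}

\section{Introduction}
This paper concerns the stationary distribution of a Markov process $Z(t)=(X_1(t),X_2(t),J(t))$, where $X_1,X_2$ are the lengths of two queues and $J\in\{0,\dots,N\}$ is the phase of an environment. Jobs arrive in batches, possibly at both queues at once and possibly together with a change of phase. A completed job may send a random number of jobs to the other queue. The server works in phase $0$ only. It divides its capacity in proportions $w$ and $\bw=1-w$ when both queues are occupied, and otherwise gives all of it to the occupied queue.

For this model, Dimitriou \cite[Theorem 1]{D} writes the stationary probability generating functions (pgfs) as power series in $w$ and gives a recursion for the coefficients. That theorem does not say for which $w$ the series converges, or how large the truncation error is. We show that it can diverge outside an arbitrarily small neighbourhood of $0$. We then construct a series with a recursion of similar form, which converges on the whole interval $0<w<1$ at a rate that does not deteriorate in heavy traffic.

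\subsection{Related work}
Two coupled exponential processors were solved by Fayolle and Iasnogorodski \cite{FI} through a boundary value problem. Cohen and Boxma \cite{CB} developed this method for walks with unbounded upward jumps. In that generality the solution involves conformal mappings that are rarely explicit; see \cite{FR,HRT} for the difficulties caused by large jumps. For the present model, the solution in \cite[Section 5]{D} assumes that two contours are simple and requires solving nonlinear singular integral equations. For coupled L\'evy queues with independent inputs, Boxma and Ivanovs \cite{BI} found a formula in terms of Wiener--Hopf factors.

Expansions of coupled processor models in the load were studied in \cite{HKR}. The expansion in the weight, called the power series approximation (PSA), is due to Walraevens, van Leeuwaarden and Boxma \cite{WLB}, who combined it with Pad\'e approximation. It was carried over to modulated models in \cite{D18,D19,D}. Its justification in this literature is an implicit function argument near $w=0$ (see \cite[Appendix C]{D19}, following \cite{WLB}), which gives no radius of convergence.

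Several ingredients of our construction are known. The two boundary relations \eqref{bdry} are the usual starting point of the kernel method; for a tandem queue they are equations (21)--(22) of \cite{D19}. Extraction of positive parts is standard in lattice path enumeration \cite{BM}. Correcting two boundaries in turn is the idea of the classical method of reflections. It also underlies the compensation approach \cite{AWZ}, which excludes interior steps to the north, north-east and east. Half-plane walks are used to study quadrant walks in \cite{IL}, and other series for small-step walks appear in \cite{KR}. We know of no earlier expansion for this model with a convergence rate that is uniform in the weight and the load.

\subsection{Contribution}
\paragraph{Fundamental contribution}
We work under assumption (H) of Section \ref{sec:stab}: an irreducible environment, finite first moments, stability, and input to both queues.
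\begin{enumerate}
\item We expand the stationary pgfs in a series built from the two roots of the kernel. The error after $n$ steps is at most $C_*\eta_*^n$, when the queues are labelled so that $w\le1/2$. The ratio $\eta_*<1$ depends only on the routing distributions, and $C_*$ only on these and the service rates. The $n$th partial sum agrees with the PSA through order $w^n$ (Theorem \ref{main} and Remark \ref{contact}).
\item We give an explicit interval on which the PSA converges, and show that its radius can be arbitrarily small. In the symmetric exponential model, every rational function of $w$ of degree $n\ge4$ has worst-case error at least $\frac18e^{-9\sqrt{n+1}}$ over weights and loads, for a boundary probability that our series gives within $2^{-n}$ (Theorem \ref{psa}).
\end{enumerate}
The main work is the uniform bound on the ratio. It reduces to a lower bound on a hitting probability of a free random walk, which has to hold without second moments and arbitrarily close to zero drift.

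\paragraph{Applications}
The results cover generalized processor sharing with exponential services and correlated batch arrivals, as well as tandem and feedback networks with coupled processors and service interruptions. Service outside phase $0$ is excluded in \cite[Remark 1]{D}. We obtain a convergent series in that case too, provided that the phase multiplies both service rates by the same factor (Theorem \ref{speed}).

Sections \ref{sec:model} and \ref{sec:fe} contain the model and its functional equations. The main theorem is in Section \ref{sec:main}, the comparison with the PSA in Section \ref{sec:psa}, and the variable-speed server in Section \ref{sec:speed}. The two hitting estimates are proved in the appendices.

\section{Model description}\label{sec:model}
The process $Z$ lives on $\mathbb Z_+^2\times\{0,\dots,N\}$ and has two kinds of transitions.
\begin{enumerate}
\item \emph{Arrivals and phase changes.} For $i,j\ge0$, at rate $\theta_{kl}(i,j)$ the phase moves from $k$ to $l$ and $(i,j)$ is added to the queue lengths. The case $k=l$ is allowed. These rates do not depend on the queue lengths.
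\item \emph{Services.} Let $\nu_1,\nu_2>0$, and let $\xi_1,\xi_2$ be random variables in $\mathbb Z_+$. We call their laws the \emph{routing distributions}. A service at queue 1 is a jump distributed as $(-1,\xi_1)$, and a service at queue 2 is a jump distributed as $(\xi_2,-1)$. Services occur in phase $0$ only. If both queues are occupied, their rates are
\[
b_1=w\nu_1,\qquad b_2=\bw\nu_2 .
\]
If only queue $k$ is occupied, it is served at rate $\nu_k$.
\end{enumerate}
This is the model of \cite[Section 2]{D}, where $q^{(1)}_{-1,j}(0)=\nu_1\PP(\xi_1=j)$ and $q^{(2)}_{i,-1}(0)=\nu_2\PP(\xi_2=i)$. We write $r_{12}=\E\xi_1$ and $r_{21}=\E\xi_2$. The system has \emph{no routing} if $\xi_1=\xi_2=0$.

\section{The functional equations}\label{sec:fe}
Let $\Pi_k(x,y)=\E[x^{X_1}y^{X_2};J=k]$ in stationarity. We first remove the phase, as in \cite{D}. Put
\[
\Theta_{kl}(x,y)=\sum_{i,j}\theta_{kl}(i,j)x^iy^j-1_{\{k=l\}}\sum_{l',i,j}\theta_{kl'}(i,j),
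\]
and let the index $*$ denote the block of phases $1,\dots,N$. Define
\[
(f_0,\dots,f_N)=\bigl(1,\ \Theta_{0*}(-\Theta_{**})^{-1}\bigr),\qquad F_k=\frac{f_k}{\sum_l f_l(1,1)} .
\]
The $F_k$ are power series with nonnegative coefficients and do not depend on $w$. In particular $\sum_k|F_k|\le1$ for $|x|,|y|\le1$. The balance equations of the phases $k\neq0$ give
\begin{equation}\label{phase}
\Pi_k=F_kP,\qquad\text{where } P=\Pi_0/\Pi_0(1,1).
\end{equation}
Here $P$ is the stationary pgf of the process observed during phase $0$ only. For that process an excursion through the other phases is one more batch arrival, so its arrivals have the exponent
\[
a(x,y)=\Theta_{00}+\Theta_{0*}(-\Theta_{**})^{-1}\Theta_{*0}=\sum_{i,j\ge0}\lambda_{ij}(x^iy^j-1),\qquad\lambda_{ij}\ge0 .
\]

Split $P$ into the contributions of the origin, the two open half-axes and the interior:
\[
P(x,y)=p+A(x)+B(y)+I(x,y).
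\]
Set
\begin{gather*}
\sigma_1=\nu_1\bigl(x^{-1}\E y^{\xi_1}-1\bigr),\qquad \sigma_2=\nu_2\bigl(y^{-1}\E x^{\xi_2}-1\bigr),\\
\sigma=w\sigma_1+\bw\sigma_2,\qquad d=\sigma_1-\sigma_2,\qquad \kappa=a+\sigma .
\end{gather*}
For $0<|x|,|y|\le1$ the balance equations read
\begin{equation}\label{bal}
aP+\sigma_1(A+wI)+\sigma_2(B+\bw I)=0 .
\end{equation}
Eliminating $I$ gives
\begin{equation}\label{fe}
\kappa P+d\,(\bw A-wB)=p\,\sigma .
\end{equation}

\subsection{Stability condition}\label{sec:stab}
Let $\lambda_1=\sum i\lambda_{ij}$ and $\lambda_2=\sum j\lambda_{ij}$. If $r_{12}r_{21}<1$, the equations
\[
t_1=\nu_1^{-1}+r_{12}t_2,\qquad t_2=\nu_2^{-1}+r_{21}t_1
\]
have a positive solution. The number $t_k$ is the mean total service time of a job at queue $k$ and all its descendants. The load is $\rho=\lambda_1t_1+\lambda_2t_2$. Our standing assumption is the following.

\medskip
\noindent\textbf{(H)} \emph{The phase process is irreducible, $\sum(1+i+j)\theta_{kl}(i,j)<\infty$, and $r_{12},r_{21}<\infty$. Moreover $r_{12}r_{21}<1$ and $\rho<1$. Both queues receive jobs, that is, $\lambda_1+r_{21}\lambda_2>0$ and $\lambda_2+r_{12}\lambda_1>0$.}
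\medskip

For the process observed in phase $0$, the function $t_1X_1+t_2X_2$ has drift $\rho-1$ off the origin. By Foster's criterion there is a unique stationary distribution for each $w\in[0,1]$. Along the curve
\begin{equation}\label{curve}
(x,y)=(e^{st_1},e^{st_2}),\qquad s\uparrow0,
\end{equation}
the derivatives of $a,\sigma_1,\sigma_2$ at $s=0$ are $\rho,-1,-1$. Dividing \eqref{fe} by $s$ therefore gives $p=1-\rho$.

\subsection{Kernel analysis}
Let $S=(S_1,S_2)$ be the \emph{free walk} on $\mathbb Z^2$, that is, the compound Poisson process with $\E_{(0,0)}[x^{S_1(t)}y^{S_2(t)}]=e^{t\kappa(x,y)}$. Its mean drifts are
\[
\mu_1=\lambda_1+b_2r_{21}-b_1,\qquad \mu_2=\lambda_2+b_1r_{12}-b_2 .
\]
Since $t_1\mu_1+t_2\mu_2=\rho-1$, at least one of them is negative. For $0<w<1$ we write $\rho_k=1+\mu_k/b_k$.

Let $\tau_k=\inf\{t\ge0:S_k(t)=0\}$. For $x,y$ on the unit circle $\T$ define
\[
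Y(x)=\E_{(0,1)}[x^{S_1(\tau_2)};\tau_2<\infty],\qquad X(y)=\E_{(1,0)}[y^{S_2(\tau_1)};\tau_1<\infty].
\]
Each coordinate moves down by unit steps only, so the strong Markov property gives
\begin{equation}\label{powers}
Y(x)^j=\E_{(0,j)}[x^{S_1(\tau_2)};\tau_2<\infty],\qquad X(y)^i=\E_{(i,0)}[y^{S_2(\tau_1)};\tau_1<\infty].
\end{equation}
Conditioning on the first jump shows that $Y(x)$ is a zero of the power series $y\mapsto y\kappa(x,y)$. Likewise $X(y)$ is a zero of $x\mapsto x\kappa(x,y)$. Below, $L^1$ refers to normalized Lebesgue measure on $\T^2$.

\begin{lemma}\label{kernel}
Assume \textup{(H)}.
\begin{enumerate}
\item[(a)] $\re(\sigma_1+\sigma_2)<0$ on $\T^2\setminus\{(1,1)\}$, and
\[
C_*:=2\Bigl\|\frac{\sigma_1-\sigma_2}{\re(\sigma_1+\sigma_2)}\Bigr\|_{L^1}<\infty .
\]
\item[(b)] If $0<w<1$ and $x\in\T\setminus\{1\}$, then $Y(x)$ is the only zero of $y\kappa(x,y)$ in $|y|\le1$.
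\item[(c)] If $0\le w<1$, then $Y(x)\ne0$ and $d(x,Y(x))\neq0$ for almost every $x\in\T$.
\end{enumerate}
For $0<w<1$ the statements symmetric to (b) and (c) hold for $X(y)$.
\end{lemma}

\begin{proof}
(a) Let $j_0$ and $i_0$ be the least values of $\xi_1$ and $\xi_2$. Then $i_0j_0\le r_{12}r_{21}<1$, so $i_0j_0=0$. Hence $e_1=(-1,j_0)$ and $e_2=(i_0,-1)$ form a basis of $\mathbb Z^2$. At the point of $\T^2$ with arguments $\phi\in[-\pi,\pi]^2$, the quantity $-\re(\sigma_1+\sigma_2)$ is at least a positive multiple of $2-\cos(e_1\cdot\phi)-\cos(e_2\cdot\phi)$. It is therefore at least a positive multiple of $|\phi|^2$. Finite first moments give $|d|=O(|\phi|)$, and $1/|\phi|$ is integrable on the square.

(b) By (a), $\re\kappa(x,y)<0$ for all $y\in\T$. Thus $y\kappa(x,y)$ has winding number one along $\T$, and the argument principle applies.

(c) If $Y(x)=0$, then $\E x^{\xi_2}=0$. The boundary zeros of a nonzero function that is analytic in the disc and continuous on its closure form a null set.

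Now suppose that $y=Y(x)\ne0$ and $d(x,y)=0$. Then $a+\sigma_1=\kappa=0$. Both terms have nonpositive real part, so $\re\sigma_1=0$. This forces $x^{-1}y^j=1$ for every value $j$ of $\xi_1$. Hence $\sigma_1=0$, and then $\sigma_2=0$. If $|y|<1$, necessarily $j=0$ and $x=1$. If $|y|=1$, part (a) gives $x=1$.
\end{proof}

Let $0<w<1$. By the lemma, the known functions
\[
H_1(x)=(1-\rho)\frac{\sigma(x,Y(x))}{d(x,Y(x))},\qquad H_2(y)=(1-\rho)\frac{\sigma(X(y),y)}{d(X(y),y)}
\]
are defined almost everywhere on $\T$. Substituting the two roots in \eqref{fe} gives, almost everywhere,
\begin{equation}\label{bdry}
\bw A(x)-wB(Y(x))=H_1(x),\qquad \bw A(X(y))-wB(y)=H_2(y).
\end{equation}
In particular $H_1$ and $H_2$ have absolutely convergent Fourier series.

\section{A convergent expansion for every $w\in(0,1)$}\label{sec:main}
For a series $f(z)=\sum_{n\in\mathbb Z}c_nz^n$ put $\|f\|=\sum|c_n|$ and $[f]_+=\sum_{n\ge1}c_nz^n$. On power series with finite norm and no constant term, define
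\[
\cM f=[f(Y(x))]_+,\qquad \cN f=[f(X(y))]_+,\qquad \eta=\|\cM\|\,\|\cN\| .
\]
By \eqref{powers}, both operators preserve nonnegativity of coefficients, and
\begin{equation}\label{norms}
\|\cM\|=\sup_{j\ge1}\PP_{(0,j)}\bigl(\tau_2<\infty,\,S_1(\tau_2)\ge1\bigr),\qquad
\|\cN\|=\sup_{i\ge1}\PP_{(i,0)}\bigl(\tau_1<\infty,\,S_2(\tau_1)\ge1\bigr).
\end{equation}
The terms of the expansion are, for $m\ge1$,
\begin{align}
A_1&=\bw^{-1}\bigl([H_1]_+-\cM[H_2]_+\bigr),& A_{m+1}&=\cM\cN A_m,\label{Am}\\
B_1&=w^{-1}\bigl(\cN[H_1]_+-[H_2]_+\bigr),& B_{m+1}&=\cN\cM B_m,\label{Bm}\\
W_0&=\frac{(1-\rho)\sigma-d\,H_1(x)}{\kappa},& W_m&=w\,\frac d\kappa\,\bigl(B_m(y)-B_m(Y(x))\bigr).\label{Wm}
\end{align}
The $W_m$ are functions on $\T^2$. Each step takes two substitutions and two one-dimensional Fourier projections.

\begin{theorem}\label{main}
Assume \textup{(H)} and let $0<w<1$.
\begin{enumerate}
\item[(i)] There is a constant $\eta_*<1$, depending only on the laws of $\xi_1$ and $\xi_2$, such that $\eta\le\eta_*$. Without routing one may take $\eta_*=49/50$. In addition,
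\[
\eta\le\min(1,\rho_1)\min(1,\rho_2)<1 .
\]
\item[(ii)] For every $n\ge0$, the remainders $A-\sum_{m=1}^nA_m$ and $B-\sum_{m=1}^nB_m$ have nonnegative coefficients and norm at most $\eta^n$.
\item[(iii)] For every $n\ge0$,
\begin{equation}\label{err}
\sum_{k=0}^N\Bigl\|\Pi_k-F_k\sum_{m=0}^nW_m\Bigr\|_{L^1}\le C_*\max\Bigl(1,\frac w{\bw}\Bigr)\,\eta^n .
\end{equation}
Hence the Fourier coefficients of the partial sums give every stationary probability within this bound.
\item[(iv)] If $n$ and all parameters other than $w$ are fixed, the left side of \eqref{err} is $o(w^n)$ as $w\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both norms in \eqref{norms} are at most one. Suppose that $\mu_2<0$. Proposition \ref{propA} in Appendix \ref{appA} gives $\|\cN\|\le1-\delta$, where $\delta>0$ depends only on the routing distributions. Without routing, Proposition \ref{propB} in Appendix \ref{appB} gives $\|\cN\|\le49/50$.

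Next, let $\overline S_2=\sup_tS_2(t)$ for the walk started at the origin. By Lindley duality \cite{As}, $\overline S_2$ is distributed as the stationary length of an $M^X/M/1$ queue with service rate $b_2$ and load $\rho_2$. Therefore $\|\cN\|\le\PP(\overline S_2\ge1)=\rho_2$.

If $\mu_1<0$, the symmetric bounds hold for $\|\cM\|$. At least one drift is negative, so (i) follows.

(ii) Taking positive parts in \eqref{bdry} gives
\[
\bw A=w\cM B+[H_1]_+,\qquad wB=\bw\cN A-[H_2]_+ .
\]
Insert each equation in the other. The weights in front of the operators cancel, and we obtain $A=A_1+\cM\cN A$ and $B=B_1+\cN\cM B$. Iteration gives
\begin{equation}\label{rem}
A-\sum_{m=1}^nA_m=(\cM\cN)^nA,\qquad R_n:=B-\sum_{m=1}^nB_m=(\cN\cM)^nB .
\end{equation}
The series $A$ and $B$ have nonnegative coefficients and norm at most one, which proves (ii).

(iii) Use the first relation in \eqref{bdry} to eliminate $A$ from \eqref{fe}. Almost everywhere on $\T^2$ this gives $P=W_0+w(d/\kappa)\bigl(B(y)-B(Y(x))\bigr)$. Consequently
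\[
P-\sum_{m=0}^nW_m=w\,\frac d\kappa\,\bigl(R_n(y)-R_n(Y(x))\bigr).
\]
By \eqref{phase} and (ii), the left side of \eqref{err} is at most $2\eta^n\|wd/\kappa\|_{L^1}$. On $\T^2$ we have
\begin{equation}\label{dom}
|\kappa|\ge-\re\sigma\ge\min(w,\bw)\,|\re(\sigma_1+\sigma_2)| ,
\end{equation}
and Lemma \ref{kernel}(a) gives \eqref{err}.

(iv) Let $u$ be the total rate of upward jumps of $S_1$. By (H), $u$ is bounded away from zero for $w\le1/2$. Shortening these jumps to unit length only makes it easier to reach zero, so the gambler's ruin formula gives
\[
\eta\le\|\cN\|\le\PP_{(1,0)}(\tau_1<\infty)\le w\nu_1/u .
\]
Moreover $\|wd/\kappa\|_{L^1}\to0$ as $w\downarrow0$, by dominated convergence. Indeed \eqref{dom} provides an integrable majorant for $w\le1/2$, and $|\kappa|\ge\bw|\re\sigma_2|>0$ almost everywhere.
\end{proof}

\begin{remark}
We may always label the queues so that $w\le1/2$. The bound \eqref{err} is then at most $C_*\eta_*^n$. Neither constant depends on $w$, the load, the arrival batches or the environment. No conformal mapping and no hypothesis on contours is needed.
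\end{remark}

\begin{remark}\label{half}
For two queues with independent single Poisson arrivals and no routing, $\eta\le1/2$. In that case $S_1$ and $S_2$ are independent nearest-neighbour walks. If $\mu_2\le0$ and $S_2(0)=0$, then $\PP(S_2(t)\ge1)\le\PP(S_2(t)\le-1)$ for every $t$, so $\|\cN\|\le1/2$. The case $\mu_1\le0$ is symmetric.
\end{remark}

\subsection{Performance metrics}
In this subsection assume also that all jump distributions have finite second moments, and label the queues so that $\mu_2<0$. Subscripts $x,y$ denote partial derivatives at $(1,1)$. By \eqref{phase},
\[
\E X_1=P_x+\sum_k(F_k)_x,\qquad \E X_2=P_y+\sum_k(F_k)_y .
\]
Expanding \eqref{fe} to first order on the line $x=1$ gives
\begin{equation}\label{Delta}
\Delta:=\bw A(1)-wB(1)=\frac{p\sigma_y-\mu_2}{d_y},\qquad d_y=\nu_1r_{12}+\nu_2 .
\end{equation}
Now expand \eqref{fe} to second order, first along \eqref{curve} and then on $x=1$. With double primes for second derivatives along \eqref{curve} at $s=0$, we get
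\[
t_1P_x+t_2P_y=\frac{\kappa''+\Delta d''-p\sigma''}{2(1-\rho)},\qquad
P_y=\frac{\kappa_{yy}+\Delta d_{yy}-p\sigma_{yy}-2wd_yB'(1)}{2|\mu_2|} .
\]
The first expansion also shows, by monotone convergence, that the means are finite.

The only unknown here is $B'(1)$. For $n\ge1$ we have $R_n=\cN(\cM R_{n-1})$ and $\|\cM R_{n-1}\|\le\eta^{n-1}$. By \eqref{powers}, the derivative of $\cN x^i$ at $1$ is at most $\E\overline S_2$, which is finite under our moment assumption. Hence
\[
0\le B'(1)-\sum_{m=1}^nB_m'(1)\le\eta^{n-1}\,\E\overline S_2 .
\]
Both mean queue lengths are thus enclosed in intervals that shrink with ratio $\eta$. The prefactor in this estimate does depend on the drift $\mu_2$.

\section{Comparison with the power series approximation}\label{sec:psa}
Let $V_0$, $\tilde A$, $\tilde Y$ and $\kappa_0=a+\sigma_2$ be the functions $P$, $A$, $Y$ and $\kappa$ for $w=0$. For a power series $f(x,y)$, let $f^\circ$ be the sum of its terms that are divisible by $xy$. The coefficients in \cite[Theorem 1]{D} are $V_m^{(k)}=F_kV_m$, where
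\[
V_m=\cT^mV_0,\qquad \cT f=-\frac d{\kappa_0}\bigl(f^\circ(x,y)-f^\circ(x,\tilde Y(x))\bigr).
\]
For $0<r<1$ put $\|\sum f_{ij}x^iy^j\|_r=\sum|f_{ij}|r^i$. The degree of a rational function is the larger of the degrees of its numerator and denominator.

\begin{theorem}\label{psa}
\begin{enumerate}
\item[(a)] Assume \textup{(H)} and let $0<r<1$. Then $P=\sum_mV_mw^m$ in the norm $\|\cdot\|_r$ whenever
\[
0\le w<\frac{|\kappa_0(r,1)|}{\nu_1(1+1/r)+2\nu_2},
\]
and the right side is positive.
\item[(b)] For every $R>0$ there is a model satisfying \textup{(H)}, with bounded jumps, in which the coefficient of $xy$ in $\sum_mV_mw^m$ has radius of convergence at most $R$.
\item[(c)] Consider the model without routing in which $\nu_1=\nu_2=1$ and $a=\frac\rho2(x+y-2)$. If $n\ge4$ and $Q_\rho$, $0<\rho<1$, are real rational functions of degree at most $n$, then
\[
\sup_{0<\rho<1}\ \sup_{0<w<1}|B(1)-Q_\rho(w)|\ge\tfrac18e^{-9\sqrt{n+1}} .
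\]
In the same model, $0\le B(1)-\sum_{m=1}^nB_m(1)\le2^{-n}$ for all $\rho,w\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Equation \eqref{bal} can be written $\kappa_0P+d(A+wI)=p\sigma_2$. Subtracting the case $w=0$ gives
\[
\kappa_0(P-V_0)+d\,(A-\tilde A+wI)=0 .
\]
By Lemma \ref{kernel}(c), $A(x)-\tilde A(x)=-wI(x,\tilde Y(x))$ almost everywhere on $\T$. Both sides are absolutely convergent power series in $x$, because $S_1$ does not decrease when $w=0$. The identity therefore holds in the closed disc, and $P=V_0+w\cT P$.

By (H), $\kappa_0(r,1)<0$. For $i,j\ge1$, $|x|=r$ and $|y|=1$, the strong Markov property of the free walk with $w=0$ gives
\[
\frac{x^iy^j-x^i\tilde Y(x)^j}{-\kappa_0(x,y)}=\E_{(i,j)}\int_0^{\tau_2}x^{S_1(t)}y^{S_2(t)}\,dt .
\]
The right side is a power series divisible by $xy$. Its norm is at most $r^i\int_0^\infty e^{t\kappa_0(r,1)}dt=r^i/|\kappa_0(r,1)|$. Also $\|d\|_r\le\nu_1(1+1/r)+2\nu_2$. Hence $\|w\cT\|_r<1$ in the stated range, and the Neumann series converges to $P$.

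(b) Take no routing and $a=\lambda(xy-1)$. Choose $\nu_1>\nu_2$ so that $w_0=-\nu_2/(\nu_1-\nu_2)$ lies in $(-R,0)$. Let $\pi(w)$ be the coefficient of $xy$ in $P$, and let $\gamma(w)=\lambda+w\nu_1+\bw\nu_2$. Busy periods start at rate $p\lambda$, always in the state $(1,1)$. Therefore
\[
\frac{\pi(w)}{p\lambda}=\frac1{\gamma(w)}\sum_{\text{loops}}\ \prod_{\text{steps}}(\text{jump probability}),
\]
where the sum runs over all paths from $(1,1)$ to itself that avoid the origin, including the empty path.

Let $\Omega$ be the disc $|w|<R+1$ minus a closed disc around $w_0$ that lies in $0<|w|<R$. For small $\lambda$, $|\gamma|$ is bounded below on $\Omega$, uniformly in $\lambda$. The jump probabilities then extend holomorphically to $\Omega$, with bounds $O(\lambda)$ for arrivals and $O(1)$ for services. A loop with $k$ arrivals has $3k$ steps, and there are at most $27^k$ such loops. So $\pi/(p\lambda)$ extends holomorphically to $\Omega$ for small $\lambda$. As $\lambda\to0$ it tends uniformly to $1/(w\nu_1+\bw\nu_2)$, which has a simple pole at $w_0$.

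For small $\lambda$ the integral of this extension over $|w|=R$ is therefore nonzero. If its Taylor series at $0$ had radius greater than $R$, the identity theorem and Cauchy's theorem would make the integral vanish. By (a), this Taylor series is the series in the statement.

(c) Here $X_1+X_2$ is an $M/M/1$ queue with load $\rho$, so it tends to infinity in probability as $\rho\uparrow1$. For fixed $w<1/2$, the variable $X_2$ is dominated by an $M/M/1$ queue with arrival rate $1/2$ and service rate $\bw>1/2$. Hence $B(1)=\PP(X_1=0<X_2)\to0$. Likewise $A(1)\to0$ for $w>1/2$. By \eqref{Delta}, $\bw A(1)-wB(1)=\rho(\frac12-w)$. Thus
\[
wB(1)\to(w-\tfrac12)^+\qquad\text{as }\rho\uparrow1,\quad w\ne\tfrac12 .
\]

Let $\varepsilon$ be the supremum in the statement, which we may assume finite. Normalize the joint coefficient vector of the numerator and denominator of $Q_\rho$, and pass to a convergent subsequence as $\rho\uparrow1$. The limiting denominator is not identically zero, because $|Q_\rho|\le1+\varepsilon$ on $(0,1)$. We obtain a rational function $Q$ of degree at most $n$ such that $|wQ(w)-(w-\frac12)^+|\le\varepsilon$ at all but finitely many points of $[0,1]$, and hence on all of $[0,1]$.

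With $z=2w-1$, the function $4wQ(w)-z$ has degree at most $n+1$ and approximates $|z|$ within $4\varepsilon$ on $[-1,1]$. By Newman's theorem \cite{New}, every rational function of degree at most $m$, where $m\ge5$, has uniform error at least $\frac12e^{-9\sqrt m}$ in this problem. This proves the lower bound. The last assertion follows from Theorem \ref{main}(ii) and Remark \ref{half}.
\end{proof}

\begin{remark}\label{contact}
By Theorems \ref{main}(iv) and \ref{psa}(a), for $i,j\ge0$ the coefficients of $x^iy^j$ in $\sum_{m\le n}W_m$ and in $\sum_{m\le n}V_mw^m$ differ by $o(w^n)$. The new series therefore contains every coefficient of the PSA. Part (c) applies in particular to the Pad\'e approximants proposed in \cite{WLB,D}.
\end{remark}

\section{Application: a server with phase-dependent speed}\label{sec:speed}
Suppose now that in phase $k$ both service rates are $c_k$ times those in phase $0$, where $c_k\ge0$ and $c_0=1$. Section \ref{sec:model} is the case $c_1=\dots=c_N=0$.

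Let $\mathcal E=\{k:c_k>0\}$, and let $*$ now denote the remaining phases. Delete the time spent outside $\mathcal E$, and run the clock at speed $c_k$ in phase $k\in\mathcal E$. The new process has unit service speed and the matrix arrival exponent
\[
\mathbf a=\operatorname{diag}(c_k)_{k\in\mathcal E}^{-1}\bigl(\Theta_{\mathcal{EE}}+\Theta_{\mathcal E*}(-\Theta_{**})^{-1}\Theta_{*\mathcal E}\bigr).
\]
Its stationary pgf is the row vector $P=p+A+B+I$ proportional to $(c_k\Pi_k)_{k\in\mathcal E}$. The other phases are recovered from $\Pi_*=\Pi_{\mathcal E}\Theta_{\mathcal E*}(-\Theta_{**})^{-1}$. Let $\lambda_1,\lambda_2$ be the long-run arrival rates of the new process, and read (H) with these values.

Assign to each arriving job its own service time and those of all its descendants. The total remaining work is then the workload of a single-server queue with Markovian arrivals and load $\rho$, whatever $w$ is. So the system is stable, and $p$ is the vector of idle probabilities of that one-dimensional queue. It is obtained by standard methods \cite{TH}, and we treat it as known. The derivation of \eqref{fe} gives
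\begin{equation}\label{mfe}
P\boldsymbol\kappa+d\,(\bw A-wB)=\sigma p,\qquad \boldsymbol\kappa=\mathbf a+\sigma\,\mathrm{Id}.
\end{equation}

The free walk is now Markov additive. Let $\mathbf Y(x)$ have entries $\E_{(0,1),k}[x^{S_1(\tau_2)};\tau_2<\infty,J(\tau_2)=l]$, and define $\mathbf X(y)$ in the same way. For a power series $f=\sum f_jy^j$ write $f(\mathbf Y)=\sum f_j\mathbf Y^j$. Define $\cM$ and $\cN$ with these matrices, let the norm also sum over phases, and put
\[
H_1=p\,(y\sigma)(x,\mathbf Y)\,\bigl[(yd)(x,\mathbf Y)\bigr]^{-1},\qquad
H_2=p\,(x\sigma)(\mathbf X,y)\,\bigl[(xd)(\mathbf X,y)\bigr]^{-1}.
\]

\begin{theorem}\label{speed}
Assume \textup{(H)} for the model of this section, and let $0<w<1$. The inverses above exist almost everywhere on $\T$. Define $A_m,B_m$ by \eqref{Am} and \eqref{Bm}. Then $A-\sum_{m\le n}A_m$ and $B-\sum_{m\le n}B_m$ have nonnegative coefficients and norm at most $C\zeta^n$, where $C<\infty$ and $\zeta<1$ may depend on all parameters. Equation \eqref{mfe} then determines $P$.
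\end{theorem}

\begin{proof}
Conditioning on the first jump gives $(y\boldsymbol\kappa)(x,\mathbf Y)=0$. Multiply \eqref{mfe} by $y$ and substitute $\mathbf Y$ on the right. The term containing $P$ vanishes. Since $d$ and $\sigma$ are scalar, we get
\[
\bigl(\bw A(x)-wB(\mathbf Y)\bigr)\,(yd)(x,\mathbf Y)=p\,(y\sigma)(x,\mathbf Y).
\]

The eigenvalues of $(yd)(x,\mathbf Y)$ are the values of $yd(x,y)$ at the eigenvalues $y$ of $\mathbf Y(x)$, which lie in the closed unit disc. At $y=0$ the value is $-\nu_2\E x^{\xi_2}$, which is nonzero for almost every $x$. Suppose that $\mathbf Yv=yv$ with $v\ne0$, $y\neq0$ and $d(x,y)=0$. Then $\boldsymbol\kappa(x,y)v=0$, so $-\sigma_1$ is an eigenvalue of $\mathbf a(x,y)$. By Gershgorin's theorem these eigenvalues have nonpositive real part. Hence $\re\sigma_1=0$, and $x=1$ as in the proof of Lemma \ref{kernel}(c). The same argument applies to $\mathbf X$. This proves invertibility, then \eqref{bdry}, and then \eqref{rem}.

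The long-run drifts still satisfy $t_1\mu_1+t_2\mu_2=\rho-1$. Suppose that $\mu_2<0$; the other case is symmetric. Each factor $\cM$ corresponds to a passage of $S_2$ from a positive level to $0$. So the norms of $(\cM\cN)^n$ and $(\cN\cM)^n$ are at most the supremum, over initial states, of the probability that $S_2$ jumps from $1$ to $0$ at least $n$ times. After the first such jump, the law of the number of further ones depends only on the phase. That number is finite almost surely, because $S_2\to-\infty$. The two norms therefore tend to zero, and by submultiplicativity they do so geometrically.

Finally, $\boldsymbol\kappa$ is invertible on $\T^2\setminus\{(1,1)\}$, by Gershgorin's theorem and Lemma \ref{kernel}(a).
\end{proof}

\section{Conclusion}
Under (H), the local power series of \cite{D} can be replaced by a series that converges for every weight in $(0,1)$. Its geometric rate is uniform in the weight, the load, the arrivals and the environment. Our bounds count terms and not arithmetic operations, since each term involves Fourier integrals that must be evaluated separately. The constant obtained for general routing is far too close to one for numerical use; the other bounds in Theorem \ref{main}(i) are directly usable. We have not treated environments that change the ratio of the two service rates, or systems with more than two queues.

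\appendix
\section{The uniform hitting estimate}\label{appA}
For $0<w<1$ and $i\ge1$ let
\[
f(i)=\PP_{(i,0)}\bigl(\tau_1=\infty\ \text{ or }\ S_2(\tau_1)\le0\bigr),
\]
so that $\|\cN\|=1-\inf_if(i)$. We use the standard exponential change of measure for L\'evy processes \cite{As}.

\begin{proposition}\label{propA}
Assume \textup{(H)} and $\mu_2\le0$. Then $\inf_if(i)\ge\delta$, where $\delta>0$ depends only on the laws of $\xi_1$ and $\xi_2$.
\end{proposition}

The idea is to tilt the walk, at a bounded cost in likelihood, so that in both coordinates a negative drift dominates the fluctuations.

\begin{proof}
For $\alpha,\beta\ge0$ put
\[
\psi(\alpha,\beta)=\kappa(e^{-\alpha},e^{-\beta}),\qquad\psi_1(\alpha)=\psi(\alpha,0),\qquad\psi_2(\beta)=\psi(0,\beta).
\]
These functions are convex. Since $\psi_2'(0)=-\mu_2\ge0$ and $\psi_2''\ge b_2$, the function $\psi_2$ is strictly increasing and $\psi_2(\beta)\ge b_2\beta^2/2$. Let $\alpha_*\ge0$ be the largest zero of $\psi_1$. Then $\psi_1'(\alpha_*)\ge0$, and
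\begin{equation}\label{lap}
\E_{(i,0)}[e^{-\psi_1(\alpha)\tau_1};\tau_1<\infty]=e^{-\alpha i}\qquad(\alpha\ge\alpha_*).
\end{equation}

\emph{Step 1: constants and reductions.} Choose $c\in(0,\frac12]$ with
\[
(1-c)^{10}\ge1-\frac{(1-r_{12}r_{21})^2}{(1+r_{12})(1+2r_{21})} .
\]
By monotone convergence and Jensen's inequality, there is $\epsilon\in(0,1]$ such that
\begin{equation}\label{eps}
e^{-\epsilon}\ge1-c,\qquad \E[\xi_2e^{-\epsilon(\xi_2+1)}]\ge\frac{r_{21}}2,\qquad \E[\xi_k^2e^{-\epsilon\xi_k}]\ge(1-c)(\E\xi_k)^2\quad(k=1,2).
\end{equation}
Put
\[
L=\frac{90}c,\qquad C=176L^2,\qquad h=\frac c{4C},\qquad K=\frac{960}{ch^2},\qquad D=\frac{32L^2}{\epsilon^2}.
\]
Fix an integer $i_*\ge4LK/\epsilon$, which also exceeds $2DK/r_{12}$ if $r_{12}>0$. All these constants depend only on the routing distributions.

Splitting a passage from level $ni$ into $n$ passages of depth $i$ shows that $1-f(ni)\ge(1-f(i))^n$. Hence $f(i)\ge f(i_*i)/i_*$, and it suffices to treat $i\ge i_*$. If $\alpha_*i\ge1$, then \eqref{lap} gives $f(i)\ge1-e^{-1}$. So assume that $\alpha_*<1/i$. Define $\alpha_0$, $s$ and $\beta_0$ by
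\[
\alpha_0=K/i,\qquad s=\psi_1(\alpha_0)=\psi_2(\beta_0)>0 .
\]
Then $\alpha_*\le c\alpha_0$ and $4L\alpha_0\le\epsilon$.

\emph{Step 2: the case $4L\beta_0>\epsilon$.} Here $s\ge b_2\beta_0^2/2>b_2/D$, while $s\le b_1(e^{\alpha_0}-1)\le2b_1K/i$. As $\mu_2\le0$, we get
\[
b_1r_{12}\le b_2<Ds\le2DKb_1/i .
\]
By the choice of $i_*$, this forces $r_{12}=0$. All upward jumps of $S_2$ are therefore arrivals, and their total rate is at most $\lambda_2\le b_2<Ds$.

Delete these jumps, and let $\tau_1'\le\tau_1$ be the hitting time of the resulting walk. If $\tau_1'<\infty$ and no deleted jump occurs before $\tau_1'$, then $\tau_1=\tau_1'$ and $S_2(\tau_1)\le0$. The deleted jumps are independent of $\tau_1'$. By Jensen's inequality and \eqref{lap},
\[
f(i)\ge\E e^{-Ds\tau_1'}\ge\E e^{-Ds\tau_1}\ge(\E e^{-s\tau_1})^D=e^{-DK}.
\]
From now on assume that $4L\beta_0\le\epsilon$.

\emph{Step 3: a lower bound for $\psi$.} We claim that
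\begin{equation}\label{key}
\psi(\alpha,\beta)\ge c\,\bigl(\psi_1(\alpha)+\psi_2(\beta)\bigr)\qquad(\alpha_0\le\alpha\le\epsilon,\ 0\le\beta\le\epsilon).
\end{equation}
Put $v_1=b_1+b_2r_{21}^2$, $v_2=b_2+b_1r_{12}^2$ and $\chi=b_1r_{12}+b_2r_{21}$. Then
\[
v_1v_2-\chi^2=b_1b_2(1-r_{12}r_{21})^2 .
\]
From $\mu_2\le0$ we get $v_2\le(1+r_{12})b_2$. From $\psi_1'(\epsilon)\ge0$ we get $b_2\E[\xi_2e^{-\epsilon\xi_2}]\le b_1e^\epsilon$. By \eqref{eps} this gives $b_2r_{21}\le2b_1$, so $v_1\le(1+2r_{21})b_1$. The choice of $c$ now yields $\chi\le(1-c)^5\sqrt{v_1v_2}$.

By \eqref{eps}, $\psi_k''\ge(1-c)v_k$ on $(0,\epsilon]$. Integrate twice, from $\alpha_*$ for $k=1$ and from $0$ for $k=2$, and use $\alpha-\alpha_*\ge(1-c)\alpha$. This gives
\[
\psi_1(\alpha)+\psi_2(\beta)\ge\tfrac12(1-c)^3(v_1\alpha^2+v_2\beta^2)\ge(1-c)^3\sqrt{v_1v_2}\,\alpha\beta .
\]
A jump $(n_1,n_2)$ contributes its rate times $(e^{-\alpha n_1}-1)(e^{-\beta n_2}-1)$ to $\psi-\psi_1-\psi_2$. Arrivals contribute a nonnegative amount, and services contribute at least $-e^\epsilon\chi\alpha\beta$. Finally,
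\[
e^\epsilon\chi\alpha\beta\le(1-c)^4\sqrt{v_1v_2}\,\alpha\beta\le(1-c)\bigl(\psi_1(\alpha)+\psi_2(\beta)\bigr),
\]
which proves \eqref{key}.

\emph{Step 4: the rescaled exponent.} Let $g(u,v)=\psi(u\alpha_0,v\beta_0)/s$. We claim that on $[1,2L]^2$,
\begin{equation}\label{g}
c(u+v)\le g(u,v)\le44\max(u,v)^2,\qquad g_{uu}\le60,\qquad g_{vv}\le60 .
\end{equation}
The lower bound follows from \eqref{key}, since convexity gives $\psi_1(u\alpha_0)\ge us$ and $\psi_2(v\beta_0)\ge vs$.

No coordinate of a jump is below $-1$. Hence $\psi_k''(t')\le e\,\psi_k''(t)$ for $0<t\le t'\le1$. Apply this in Taylor's formula
\[
\psi_1(\alpha_*+z)=\psi_1'(\alpha_*)z+z^2\int_0^1(1-t)\,\psi_1''(\alpha_*+tz)\,dt,
\]
comparing with $z=\alpha_0-\alpha_*\ge\alpha_0/2$. For $1\le u\le4L$ we obtain
\[
\psi_1(u\alpha_0)\le4eu^2s,\qquad \alpha_0^2\,\psi_1''(u\alpha_0)\le8es .
\]
Taylor's formula at $0$ gives the same bounds for $\psi_2$, with $\beta_0$ in place of $\alpha_0$. By convexity $\psi(\alpha,\beta)\le\frac12(\psi_1(2\alpha)+\psi_2(2\beta))$, and the upper bound on $g$ follows because $16e<44$. For $\alpha,\beta\le1$ we also have $\psi_{\alpha\alpha}\le e\psi_1''(\alpha)$ and $\psi_{\beta\beta}\le e\psi_2''(\beta)$. The last two bounds in \eqref{g} follow because $8e^2<60$.

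\emph{Step 5: the change of measure.} Let $(u,v)$ minimize $g(u,v)-\frac c2(u+v)$ on $[1,L]^2$. This function is at most $44$ at $(1,1)$, and it exceeds $cL/2=45$ when $u=L$ or $v=L$. Hence $u,v<L$, and so $g_u,g_v\ge c/2$ at $(u,v)$. By convexity and \eqref{g}, $g_u(u,v)\le g(u+1,v)\le C$. Similarly $g_v(u,v)\le C$.

Put $(\alpha,\beta)=(u\alpha_0,v\beta_0)$. Let $\tilde\PP$ have density
\[
\exp\bigl(-\alpha(S_1(t)-i)-\beta S_2(t)-\psi(\alpha,\beta)t\bigr)
\]
with respect to $\PP_{(i,0)}$ up to time $t$. Under $\tilde\PP$, the process $(\alpha_0S_1(t/s),\beta_0S_2(t/s))$ is a L\'evy process started at $(K,0)$. Its drifts $-g_u,-g_v$ lie in $[-C,-c/2]$, and its variances per unit time are $g_{uu},g_{vv}\le60$.

Let $G$ be the event that both coordinates stay within $hK$ of their means for $0\le t\le4K/c$. Kolmogorov's inequality gives
\[
\tilde\PP(G)\ge1-2\cdot\frac{60\cdot4K/c}{h^2K^2}=\frac12 .
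\]
On $G$ the first coordinate is positive before time $K/(2C)$ and negative at time $4K/c$. Thus $K/(2C)\le s\tau_1\le4K/c$, and
\[
-\Bigl(\frac{4C}c+1\Bigr)K\le\beta_0S_2(\tau_1)\le-\frac c2\cdot\frac K{2C}+hK=0 .
\]
Let $G'\supset G$ be the event that $\tau_1<\infty$ and these bounds on $S_2(\tau_1)$ hold. It is determined at time $\tau_1$. Since $\psi(\alpha,\beta)\ge0$, $\alpha i\le LK$ and $\beta\le L\beta_0$,
\[
f(i)\ge\tilde\E\bigl[e^{-\alpha i+\beta S_2(\tau_1)+\psi(\alpha,\beta)\tau_1};G'\bigr]\ge\tfrac12\exp\bigl(-LK(2+4C/c)\bigr).
\]
In every case the lower bound depends only on the routing distributions.
\end{proof}

\section{An absolute constant without routing}\label{appB}
\begin{proposition}\label{propB}
Assume \textup{(H)}, $\xi_1=\xi_2=0$ and $\mu_2\le0$. Then $f(i)\ge1/50$ for all $i\ge1$.
\end{proposition}

\begin{proof}
We first pass from numbers of jobs to amounts of work. The downward jumps of $S_k$ form a Poisson process of rate $b_k$, independent of all other jumps. Regard its successive gaps as the service times of the jobs of queue $k$. Let $\ell$ be the work of the $i$ initial jobs, let $\Gamma_k(t)$ be the work arriving at queue $k$ by time $t$, and put $U_k(t)=\Gamma_k(t)-t$. Then
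\[
\tau_1=\inf\{t:U_1(t)=-\ell\},\qquad S_2(\tau_1)\le0\iff U_2(\tau_1)\le0 .
\]
The process $(\Gamma_1,\Gamma_2)$ is compound Poisson and independent of $\ell$. Its jump measure $\Xi$ on $[0,\infty)^2$ satisfies $\int z_2\,d\Xi=\rho_2\le1$. We condition on $\ell>0$ and set
\[
\varphi(\alpha,\beta)=\alpha+\beta-\int(1-e^{-\alpha z_1-\beta z_2})\,d\Xi,\qquad\varphi_1=\varphi(\cdot,0),\quad\varphi_2=\varphi(0,\cdot).
\]
Tilting by the martingale $e^{-\alpha U_1(t)-\beta U_2(t)-\varphi(\alpha,\beta)t}$ multiplies $\Xi$ by $e^{-\alpha z_1-\beta z_2}$. For $\alpha,\beta\ge0$ it can only decrease the two means.

Suppose that $\int z_1\,d\Xi>1$. Conditioning on $\tau_1<\infty$ then amounts, up to time $\tau_1$, to tilting by the positive zero of $\varphi_1$. After this tilt both means of $\Xi$ are at most one. It therefore suffices to treat the case $\int z_k\,d\Xi\le1$ for $k=1,2$. Then $\tau_1$ is finite almost surely under every tilt, and
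\begin{equation}\label{wald}
\E\,e^{-\beta U_2(\tau_1)-\varphi(\alpha,\beta)\tau_1}=e^{-\alpha\ell}\qquad(\alpha,\beta\ge0).
\end{equation}

The functions $\varphi_k$ are convex and increase strictly from $0$ to $\infty$. The ratio $\varphi_k(t)/t^2$ is nonincreasing, because $(e^{-t}-1+t)/t^2$ is. Also $\varphi(\alpha,\beta)\ge\varphi_1(\alpha)+\varphi_2(\beta)$.

Let $s=\varphi_1(1/\ell)$, and choose $\beta$ with $\varphi_2(3\beta)=3s$. Then $s/3\le\varphi_2(\beta)\le s$, so there is $\alpha\ge0$ with $\varphi(\alpha,\beta)=s$. It satisfies $\varphi_1(\alpha)\le2s/3$. Hence $\alpha<1/\ell$ and $(\alpha\ell)^2s\le\varphi_1(\alpha)$, which gives $\alpha\ell\le\sqrt{2/3}$.

For $\Lambda=e^{-\beta U_2(\tau_1)-s\tau_1}$, three applications of \eqref{wald} give
\[
\E\Lambda\ge e^{-\sqrt{2/3}},\qquad\E\Lambda^3=1,\qquad\E e^{-s\tau_1}=e^{-1}.
\]
On $\{U_2(\tau_1)>0\}$ we have $\Lambda\le e^{-s\tau_1}$. On the complement we use H\"older's inequality, as in the Paley--Zygmund argument. This yields
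\[
e^{-\sqrt{2/3}}\le e^{-1}+\PP(U_2(\tau_1)\le0)^{2/3}.
\]
Since $e^{-\sqrt{2/3}}-e^{-1}>0.074$ and $0.074^{3/2}>0.02$, the proposition follows.
\end{proof}

\end{document}
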